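# Quasi-Polynomial Abstract Models for Reversible Worlds and Persistent Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

An action model that gives each abstract state a set of outcome distributions makes guaranteed predictions, but its bounds can loosen with every step. We ask how many abstract states are needed to keep the bounds on one goal within $\varepsilon$ of each other for $T$ steps. The world is a finite Markov chain of any size, the abstraction is one fixed partition of its states, and the model may use arbitrary convex sets of distributions. In general the answer is exponential in $T$. For reversible worlds, with the width of the bounds averaged over the stationary distribution, we prove that the worst-case answer is $T^{\Theta(\log T\log\log T)}$ for every sufficiently small fixed $\varepsilon$. For goals that stay achieved once reached, quasi-polynomially many states suffice in every world and from every start. The latter conclusion extends to planning with a fixed number of actions, provided deadlines may be stretched by a factor $1+\varepsilon$.

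## 1 Introduction

An agent that leaves variables out of its model cannot assume that they behave like random noise. [Chrisman, 1992] therefore proposed describing an action by all the outcome distributions that the omitted variables allow. He observed that such a model eventually stops making useful predictions, and that its level of abstraction determines how soon. He did not quantify this relationship. Its form matters: if each further step of foresight requires another state variable, abstraction is of little use for long plans.

Later work developed many models of this kind ([Givan et al., 2000], [Kattenbelt et al., 2010], [Gracia and Lahijanian, 2025]) and studied their convergence under refinement [Gracia and Lahijanian, 2026]. For a single discounted objective, grouping states by their values gives abstractions whose size does not depend on the world ([Hutter, 2016], [Abel et al., 2016]). Applied to the predictions for all times up to $T$, that method gives a bound exponential in $T$. For reversible chains, [Sarich et al., 2010] bound the error of an aggregated chain in terms of how well the partition resolves the dominant eigenfunctions. For deterministic systems, [Delimpaltadakis and Gleizer, 2025] derive lower bounds on abstraction size from the entropy of trajectories.

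This paper determines the worst-case relationship for reversible worlds, with no assumption on their size, geometry or spectral gap. Accuracy is measured by the stationary average of the gap between upper and lower probability. For large $T$ and $1/T\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant, the number of binary state variables needed is

$$\Theta\!\left(\log^2T\cdot\log\frac{\log T}{\varepsilon}\right).$$

Thus polylogarithmically many variables suffice, but polynomially many abstract states do not. We know of no earlier quasi-polynomial upper bound or superpolynomial lower bound for this problem.

Section 2 explains the difficulty. Section 3 defines the model and reduces the construction of abstractions to a question about dimension. Section 4 proves the upper bound for reversible worlds, and Section 5 proves that it is optimal. Section 6 drops reversibility and treats goals that stay achieved.

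## 2 Horizon Problems

Consider an agent that keeps throwing rocks at the far bank of a river, as in Chrisman's example. Its footing, its fatigue and the wind all change between throws. The agent wants one description of its present situation from which it can bound its chance of success at any time up to $T$.

If the description could include a countdown to a particular deadline, the problem would be easy. The agent would record its rounded chance of success at that deadline. But it would then need $T$ descriptions to answer $T$ questions. We require, as Chrisman does, that the modeled variables describe the world alone and that the same action model apply at every step.

It is also not enough for the description to determine the answers. Suppose that two situations have nearly the same prospects and are merged. The model must now allow the omitted variables to select the better of the two, and to do so again after every action. A very small difference can then be collected $T$ times. New variables introduced to prevent this must themselves be predicted, which may require still more variables. The question is how soon this process can stop.

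## 3 Modeling Action

A *world* is a finite set $X$ with a stochastic matrix $P$, which describes a repeated action or a fixed reactive plan. A *goal* is a set $G\subseteq X$ with indicator $f$. The probability of being in $G$ after $t$ steps from $x$ is $P^tf(x)$. Throughout, $T\ge2$, $0<\varepsilon\le1/2$, and $\log$ has base two.

An *abstraction* is a partition of $X$ into $k$ cells, so that it uses about $\log k$ binary variables. Write $[x]$ for the cell of $x$. The action model assigns to a cell the convex hull of the next-cell distributions of its members. Any of these distributions may apply at any step. The resulting upper probabilities are

$$U_0(x)=\max_{x'\in[x]}f(x'),\qquad U_{t+1}(x)=\max_{x'\in[x]}PU_t(x').\tag{1}$$

The lower probabilities $L_t$ are defined with minima, and $L_t\le P^tf\le U_t$. Note that $1-L_t$ is the upper probability for the complement of $G$.

Replacing the convex hulls by larger sets, such as those given by belief functions or probability intervals, can only widen these bounds. Our lower bounds therefore apply to those representations too. Our upper bounds use the convex hulls.

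An abstraction is *$\varepsilon$-accurate everywhere* if $U_t-L_t\le\varepsilon$ for all $t\le T$. Given a stationary distribution $\pi$, it is *$\varepsilon$-accurate on average* if $\mathbb E_\pi(U_t-L_t)\le\varepsilon$ for all $t\le T$.

Even the weaker requirement can force exponential size. Let $P$ rotate a string of $T+1$ bits, let $\pi$ be uniform, and let the goal be that the first bit is 1. If $b$ bits vary within a cell, that cell has width 1 at $b$ different times and has probability at most $2^{b-T-1}$. Accuracy on average gives $\mathbb Eb\le\varepsilon(T+1)$. So the entropy of the partition, and hence $\log k$, is at least $(1-\varepsilon)(T+1)$.

To construct small abstractions, call real functions $w_0,\dots,w_T$ a *certificate* for $G$ if

$$w_0\ge f,\qquad w_{t+1}\ge Pw_t .$$

The *dimension* of a certificate is that of its linear span.

**Lemma 1** *Given a certificate of dimension $D$, there is an abstraction with $\log k=O(D\log(T/\varepsilon))$ for which $U_t\le w_t+\varepsilon$ for all $t\le T$. The inequality also holds for every refinement of this abstraction.*

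**Proof:** Note that $w_t\ge P^tf\ge0$. Put $q=\lceil(T+1)/\varepsilon\rceil$ and $W_t=\min(1,\lceil qw_t\rceil/q)$. Take any partition on whose cells every $W_t$ is constant. Then $U_0\le W_0$. If $U_t\le W_t+t/q$, then

$$PU_t\le\min\{1,\;Pw_t+(t+1)/q\}\le W_{t+1}+(t+1)/q.$$

The right side is constant on cells, so it also bounds $U_{t+1}$. By induction, $U_t\le w_t+(t+1)/q\le w_t+\varepsilon$.

Map each state to $\mathbb R^D$ by evaluating a basis of the span. The values $W_t(x)$ are determined by the $h=q(T+1)$ tests $w_t(x)\le i/q$ with $0\le i<q$. These test membership in halfspaces of $\mathbb R^D$, so they have at most $\sum_{i\le D}\binom hi\le(h+1)^D$ joint outcomes. □

## 4 Reversible Worlds

A world is *reversible* if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for a positive distribution $\pi$. Examples are random walks on undirected weighted graphs and Metropolis chains. Expectations, inner products and norms $\|\cdot\|$ in this section are those of $L^2(\pi)$.

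Averaging over starts is necessary here. Take the tree of binary strings of length at most $T$. Let a walk move to the parent with probability $1-1/(10T)$ and otherwise to a random child, reflecting at the root and leaves. This walk is reversible. Let the goal be that the string ends in 1. From a leaf, the walk reads that leaf backward with probability at least $0.9$. Any two leaves therefore differ by at least $0.8$ in some prediction, and accuracy everywhere requires $2^T$ cells.

**Theorem 1** *If $\varepsilon\ge1/T$, every reversible world with a goal has an abstraction that is $\varepsilon$-accurate on average and satisfies*

$$\log k=O\!\left(\log^2T\cdot\log\frac{\log T}{\varepsilon}\right).$$

It is known that the powers $\lambda^t$ of a real variable have small approximate rank; see [Beckermann and Townsend, 2017]. A certificate needs more than an approximation in $L^2$, because its inequalities must hold at every state. The next lemma corrects such an approximation over one period of time, and leaves a function smooth enough to start a longer period. Its proof is in the Appendix.

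**Lemma 2** *Let $Q$ be a stochastic matrix that is self-adjoint and positive semidefinite on $L^2(\pi)$, and put $A=I-Q$. Let $M\ge64$ and $\tau$ be powers of two. Suppose that $g\ge0$, $\|g\|\le2$ and $\|(I+\tau A)^2g\|\le4M^2$. Then there are functions $w_0,\dots,w_\tau$, spanning $O(\log^2M)$ dimensions, such that*

1. $w_0\ge g$ *and* $w_{s+1}\ge Qw_s$,
2. $\mathbb Ew_\tau\le\mathbb Eg+45/M$ *and* $\|w_\tau\|\le\|g\|+45/M$,
3. $\|(I+\tau A)^2w_\tau\|\le4$.

**Proof of Theorem 1:** Take $Q=P^2$. Let $M$ be the least power of two that is at least $180\log T/\varepsilon$. Put $r=\lceil\log T/\log M\rceil$, so that $45r/M\le\varepsilon/4$.

Apply Lemma 2 with $\tau=M,M^2,\dots,M^r$ in turn. Start from $g=f$, and use the last function of each period as the next $g$. All these functions are nonnegative, and by property 2 their norms stay below 2. The remaining hypothesis follows from $\|(I+A)^2f\|\le4$, property 3, and the spectral inequality

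$$\|(I+M\tau A)^2g\|\le M^2\|(I+\tau A)^2g\|.$$

List $f$, followed by $w_1,\dots,w_\tau$ from each period. This gives a sequence $v_0,v_1,\dots$ of more than $T$ functions with $v_{s+1}\ge Qv_s$. Their means are nondecreasing, so all are at most $\pi(G)+\varepsilon/4$. The sequence $v_0,Pv_0,v_1,Pv_1,\dots$ is a certificate. Since $\log M=O(\log T)$, its dimension is $O(r\log^2M)=O(\log T\log M)$.

Lemma 1, with tolerance $\varepsilon/4$, gives $\mathbb EU_t\le\pi(G)+\varepsilon/2$. The same construction for the complement of $G$ gives $\mathbb EL_t\ge\pi(G)-\varepsilon/2$. Take the common refinement of the two partitions. □

## 5 Levels of Abstraction

The predictions themselves contain much less information than Theorem 1 uses. For $s\le s'$, the spectral theorem gives

$$\|P^{2s}f-P^{2s'}f\|^2\le\|P^{2s}f\|^2-\|P^{2s'}f\|^2,$$

and likewise for odd times. So $O(\varepsilon^{-2})$ of the functions $P^tf$ approximate all the others within $\varepsilon$ in $L^2$. A number of bits independent of $T$ therefore determines every prediction on average. One might hope for a comparably small model. The next theorem shows that every factor in Theorem 1 is needed.

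**Theorem 2** *There are absolute constants $c,\varepsilon_0>0$ and $T_0$ with the following property. For $T\ge T_0$ and $1/T\le\varepsilon\le\varepsilon_0$, there is a reversible world with a goal for which every abstraction that is $\varepsilon$-accurate on average satisfies*

$$\log k\ge c\,\log^2T\cdot\log\frac{\log T}{\varepsilon}.$$

The world will contain $n$ quantities that relax at different rates, together with a vector $\xi$ that biases their next move. We show that the upper probabilities, and hence the cell, must reveal $n/2$ linear combinations of $\xi$ to $\Omega(\log T)$ bits each.

**Parameters.** Fix $v=10^{-9}$, $\Lambda=10^{10}$ and $\varepsilon_0=10^{-19}$. These constants are not optimized. All estimates below hold for large $T$, uniformly in $\varepsilon$. Put

$$J=\left\lfloor\frac{\ln T}{5\ln\Lambda}\right\rfloor,\qquad d=3\left\lfloor\frac{\ln(J/\varepsilon)}{2000}\right\rfloor,\qquad N=\lceil T^{1/2}\rceil,\qquad\tau_b=\lceil T^{3/5}\rceil\Lambda^b .$$

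Then $d\ge3$, $6^d\le T^{1/100}$ and $\tau_J\le T^{1/5}\tau_0$.

Let $C_l(z)=\cos(l\arccos(2z-1))$ be the Chebyshev polynomials on $[0,1]$, and let $z_1,\dots,z_d$ be the zeros of $C_d$ in order. By discrete orthogonality, the Lagrange polynomials for these points are

$$\ell_i(z)=\frac1d\Big(1+2\sum_{l=1}^{d-1}C_l(z_i)C_l(z)\Big),$$

and $\sum_i\ell_i(z)^2=\frac1d\big(1+2\sum_{l=1}^{d-1}C_l(z)^2\big)\le2$ on $[0,1]$. Define

$$F_i(z)=z(1-z)\ell_i(z)=\sum_{l=1}^{d+1}\alpha_{il}z^l .$$

The absolute coefficients of $C_l$ sum to at most $6^l$, so $\sum_l|\alpha_{il}|\le6^d$. If $\lambda\in[0,1]$ and $z=\lambda^\tau$, then $\tau(1-\lambda)\le\ln(1/z)$. Since $z\ln(1/z)\le1/e$, we obtain

$$\tau(1-\lambda)\sum_iF_i(z)^2\le z(1-z).\tag{2}$$

A *group* is a pair $j=(b,i)$ with $1\le b\le J$ and $d/3<i\le2d/3$. For these indices, $z_i\in[1/4,3/4]$. Put $\mu_j=z_i^{1/\tau_b}$. The number of groups is

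$$n=Jd/3=\Theta\big(\log T\cdot\log(\log T/\varepsilon)\big)=O(\log^2T).$$

**The world.** A *configuration* $x$ consists of $N$ signs for each group. Let $g_j(x)$ be the sum of the signs in group $j$, divided by $\sqrt N$. Divide $[-1,1]^n$ into cubes of side $2/T$, and let $\xi$ range over their centers. From now on expectations are over uniform $x$ and $\xi$, and $|\cdot|$ denotes Euclidean length.

Define a kernel $K$ from pairs $(x,\xi)$ to configurations $y$. It selects at most one sign, each sign of group $j$ being selected with probability $p_j$. The selected sign is reset to $\pm1$ with probabilities $(1\pm\xi_j)/2$. The resulting $y$ is uniform. Let $K^*$ give the conditional law of $(x,\xi)$ given $y$. Then $Q=K^*K$ is stochastic, self-adjoint and positive semidefinite.

Write $\beta=\mathbb E\xi_j^2\le1$. Direct calculation gives

$$Kg_j=(1-p_j)g_j+\sqrt Np_j\xi_j,\qquad K^*g_j=(1-p_j)g_j,\qquad K^*\xi_j=\beta\sqrt Np_jg_j.$$

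So $g_j$ is an eigenfunction of $Q$ with eigenvalue $(1-p_j)^2+\beta Np_j^2$. For $p_j\le1/(2N)$, this lies between $1-2p_j$ and $1-p_j$. Also $1/(4\tau_b)\le1-\mu_j\le2/\tau_b$. By continuity we can choose $p_j$ so that

$$Qg_j=\mu_jg_j,\qquad\frac1{8\tau_b}\le p_j\le1-\mu_j\le\frac2{\tau_b}.\tag{3}$$

The total selection probability is at most $2nN/\tau_0\le1/2$.

The world has two kinds of states: pairs $(x,\xi)$, and pairs $(y,\kappa)$ with a label $\kappa\in\{1,\dots,T\}$. From the first kind it applies $K$ and draws a uniform label. From the second kind it applies $K^*$. It is reversible for the distribution that spreads mass $1/2$ uniformly over each kind.

Put $a=\sqrt{v/n}$ and $\varphi=\frac12+a\sum_jg_j$. The goal consists of the states $(y,\kappa)$ with $\kappa\le T\varphi(y)$. Let $\bar f(y)$ be the average of its indicator over labels. Up to an error of $1/T$, this is $\varphi$ clipped to $[0,1]$. Clipping changes $\varphi$ by at most $(\varphi-\frac12)^2/2$, and $\mathbb E(\varphi-\frac12)^4\le3v^2$. Hence

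$$\|\bar f-\varphi\|\le v.\tag{4}$$

**Gradients.** For a function $w$ of configurations and a sign $\iota$, let $D_\iota w$ be half the difference between the values of $w$ with that sign set to $+1$ and to $-1$. Define

$$\nabla_jw=\sqrt{p_j/N}\sum_{\iota\text{ in group }j}D_\iota w,\qquad H=\operatorname{diag}\big(\sqrt{Np_j}\big).$$

The definition of $K$ gives the exact formula

$$Kw(x,\xi)=Kw(x,0)+\langle\nabla w(x),H\xi\rangle.\tag{5}$$

Let $\mathcal D(w)=\langle w,(I-Q)w\rangle=\mathbb E\operatorname{Var}(w(y)\mid x,\xi)$. Then

$$\mathbb E|\nabla w|^2\le\tfrac12\mathbb E\big(w(y)-w(x)\big)^2\le\mathcal D(w).\tag{6}$$

The first inequality is Cauchy–Schwarz, because a sign of group $j$ flips with average probability $p_j/2$. The second holds because $y=x$ with conditional probability at least $1/2$.

**The abstraction.** Fix any abstraction that is $\varepsilon$-accurate on average. Let $w_s(y)$ be the average of $U_{2s}(y,\kappa)$ over labels, and let $u_s(x,\xi)=U_{2s+1}(x,\xi)$. These functions take values in $[0,1]$. By (1) and accuracy,

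$$w_0\ge\bar f,\qquad u_s\ge Kw_s,\qquad w_{s+1}\ge K^*u_s\ge Qw_s,\qquad\mathbb Ew_{\lfloor T/2\rfloor}\le\mathbb E\bar f+2\varepsilon.\tag{7}$$

For $1\le b\le J$, put $m_b=\mathbb Ew_{(d+3)\tau_b}-\mathbb Ew_{\tau_b}$. The intervals $I_b=[\tau_b,(d+3)\tau_b)$ end before $\lfloor T/2\rfloor$, and each time belongs to at most $d$ of them. So

$$\sum_bm_b\le2\varepsilon d.\tag{8}$$

The next lemma finds times at which $u_s$ is almost affine in $\xi$, with a controlled slope.

**Lemma 3** *For each $b$ there is an integer $s_b\in[\tau_b,2\tau_b)$ such that, at each time $s=s_b+l\tau_b$ with $1\le l\le d+1$,*

$$u_s(x,\xi)=c_{bl}(x)+\big\langle\nabla Q^{s-\tau_b}w_{\tau_b}(x)+\gamma_{bl}(x),\,H\xi\big\rangle+\delta_{bl}(x,\xi),$$

*where $\mathbb E|\gamma_{bl}|\le4m_b^{3/4}\tau_b^{-1/2}$ and $\mathbb E|\delta_{bl}|\le6/\tau_b$.*

**Proof:** Put $r_s=w_s-Q^{s-\tau_b}w_{\tau_b}$. By (7), we have $r_{\tau_b}=0$, $0\le r_s\le1$ and $r_{s+1}\ge Qr_s$. Also $\mathbb Er_s\le m_b$ for $\tau_b\le s\le(d+3)\tau_b$.

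The function $\psi(r)=r-r\ln r$ is increasing and concave on $[0,1]$, and $\psi(r)\le2\sqrt r$. We have

$$\mathbb E\psi(r_{s+1})\ge\mathbb E\psi(K^*Kr_s)\ge\mathbb E\psi(Kr_s)\ge\mathbb E\psi(r_s)+\mathcal D(\sqrt{r_s}).$$

The last step applies $r\ln(r/m)-r+m\ge(\sqrt r-\sqrt m)^2$ with $r=r_s(y)$ and $m=Kr_s(x,\xi)$. Summing over $I_b$ and applying Jensen's inequality bounds $\sum\mathcal D(\sqrt{r_s})$ by $\psi(m_b)$. By (7), the sum of $\mathbb E(u_s-Kw_s)$ over $I_b$ is at most $m_b$. Therefore

$$\sum_{s\in I_b}\Big(\mathcal D(\sqrt{r_s})+\mathbb E(u_s-Kw_s)\Big)\le3\sqrt{m_b}.$$

The $\tau_b$ choices of $s_b$ give disjoint progressions inside $I_b$. Choose one whose terms sum to at most $3\sqrt{m_b}/\tau_b$.

At a time $s$ of this progression, put $\rho=\sqrt{r_s}$ and write

$$r_s(y)=-\rho(x)^2+2\rho(x)\rho(y)+(\rho(y)-\rho(x))^2.$$

By (5), the claimed formula holds with

$$\gamma_{bl}=2\rho\nabla\rho,\qquad\delta_{bl}=\mathbb E\big[(\rho(y)-\rho(x))^2\mid x,\xi\big]+u_s-Kw_s .$$

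By (6) and Cauchy–Schwarz, $\mathbb E|\gamma_{bl}|\le2\sqrt{m_b\mathcal D(\rho)}$ and $\mathbb E|\delta_{bl}|\le2\mathcal D(\rho)+\mathbb E(u_s-Kw_s)$. Both bounds follow. □

For each group $j=(b,i)$, form

$$Y_j=\sqrt{\tau_b}\sum_l\alpha_{il}\,u_{s_b+l\tau_b}.$$

The vector $Y(x,\xi)$ depends only on the cell of $(x,\xi)$. By Lemma 3,

$$Y(x,\xi)=Y^0(x)+B(x)H\xi+\Delta(x,\xi),\qquad\mathbb E|\Delta|\le\eta:=n6^{d+1}\tau_0^{-1/2},\tag{9}$$

where row $(b,i)$ of the $n\times n$ matrix $B(x)$ is

$$\sqrt{\tau_b}\;\nabla\big(Q^{s_b-\tau_b}F_i(Q^{\tau_b})w_{\tau_b}\big)(x)+\sqrt{\tau_b}\sum_l\alpha_{il}\gamma_{bl}(x).\tag{10}$$

**Lemma 4** *For at least three quarters of the configurations $x$, the matrix $B(x)$ has at least $n/2$ singular values of size at least $a/500$.*

**Proof:** Write $w_{\tau_b}=Q^{\tau_b}\varphi+e_b+e'_b$, where

$$e_b=w_{\tau_b}-Q^{\tau_b}\bar f,\qquad e'_b=Q^{\tau_b}(\bar f-\varphi).$$

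We estimate the contributions of these three terms and of $\gamma$ to (10).

The first term contributes the constant matrix with entries

$$B^0_{(b,i),j'}=a\sqrt{\tau_bp_{j'}}\;\mu_{j'}^{s_b}\,F_i(\mu_{j'}^{\tau_b}).$$

Let $j'=(b',i')$. If $b'=b$, this entry vanishes unless $i'=i$. By (3), each diagonal entry is at least $a\cdot8^{-1/2}\cdot\frac1{16}\cdot\frac3{16}>a/250$. If $b'\ne b$, then (2) and (3) give

$$\sum_i\big(B^0_{(b,i),j'}\big)^2\le a^2z(1-z)\le2a^2\Lambda^{-|b-b'|},\qquad\text{where }z=z_{i'}^{\Lambda^{b-b'}}.$$

So the off-diagonal part of $B^0$ has squared Frobenius norm at most $8a^2n/\Lambda=8v/\Lambda$.

Next let $e$ be $e_b$ or $e'_b$. By (6), (2) and the spectral theorem, its contribution to the rows with first index $b$ has expected squared Frobenius norm at most

$$\sum_i\tau_b\,\mathcal D\big(Q^{s_b-\tau_b}F_i(Q^{\tau_b})e\big)\le\|e\|^2-\|Q^{\tau_b}e\|^2.\tag{11}$$

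Since $\|e'_{b+1}\|\le\|Q^{\tau_b}e'_b\|$, the bounds (11) for $e'_b$ sum to at most $v^2$, by (4). For $e_b$, (7) gives $1\ge e_{b+1}\ge Q^{\tau_{b+1}-\tau_b}e_b\ge0$. Hence

$$\|e_{b+1}\|^2\le\|Q^{\tau_b}e_b\|^2+2(\mathbb Ee_{b+1}-\mathbb Ee_b).$$

Together with $\|e_1\|^2\le\mathbb Ee_1$, this shows that the bounds (11) for $e_b$ sum to at most $2\mathbb Ee_J\le4\varepsilon$.

Finally, by Lemma 3, (8) and concavity, the expected lengths of the rows contributed by $\gamma$ sum to at most $4n6^d(2\varepsilon d/J)^{3/4}$.

Let $Z(x)$ be $B(x)$ minus the diagonal of $B^0$, and let $\|\cdot\|_*$ denote the sum of singular values. This norm is at most $\sqrt n$ times the Frobenius norm, and at most the sum of the row lengths. Since $an=\sqrt{vn}$, the four estimates give

$$\frac{\mathbb E\|Z\|_*}{an}\le\sqrt{8/\Lambda}+\sqrt v+2\sqrt{\varepsilon/v}+7\cdot6^dd^{5/4}(\varepsilon/J)^{1/4}v^{-1/2}.$$

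The last term tends to zero, because $6^dd^{5/4}\le e^{3d}\le(J/\varepsilon)^{9/2000}$. With our constants the total is at most $1/4000$.

By Markov's inequality, $\|Z(x)\|_*\le an/1000$ for at least three quarters of all $x$. For such $x$, at most $n/2$ singular values of $Z(x)$ exceed $a/500$. So there is a subspace of dimension at least $n/2$ on which $|B(x)z|\ge(a/250-a/500)|z|$. □

**Proof of Theorem 2:** By (9) and Markov's inequality, some $x$ satisfies both the conclusion of Lemma 4 and $\mathbb E_\xi|\Delta(x,\xi)|\le4\eta$. Fix this $x$. Call $\xi$ *good* if $|\Delta(x,\xi)|\le8\eta$. At least half of all $\xi$ are good.

By (3), $B(x)H$ has at least $\lceil n/2\rceil$ singular values of size at least $\sigma=(a/500)\sqrt{N/(8\tau_J)}$. Let $E$ be the span of $\lceil n/2\rceil$ corresponding right singular vectors.

Suppose that $\xi$ and $\xi'$ are good and that $(x,\xi)$ and $(x,\xi')$ share a cell. Then (9) gives $|B(x)H(\xi-\xi')|\le16\eta$. So the projection of $\xi-\xi'$ on $E$ has length at most

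$$\frac{16\eta}{\sigma}=O\!\left(n^{3/2}6^d\sqrt{\frac{\tau_J}{N\tau_0}}\right)=O\big(n^{3/2}T^{-0.14}\big)\le T^{-1/8}.$$

The small cubes centered at the good $\xi$ of one cell therefore fit in a box with half-side $2T^{-1/8}$ along $E$ and half-side $\sqrt n$ in the other directions. Their share of the volume of $[-1,1]^n$ is at most

$$\big(2\sqrt n\,T^{-1/8}\big)^{n/2}\le T^{-n/20}.$$

The cubes of all good $\xi$ fill at least half of that volume, so $k\ge\frac12T^{n/20}$. □

## 6 Persistent Goals

A goal is *persistent* if no transition leaves it. Having landed a rock on the far bank is such a goal. More generally, the probability of reaching any set by a deadline is obtained by making that set absorbing. For these goals, neither reversibility nor averaging is needed.

**Theorem 3** *Every world with a persistent goal has an abstraction that is $\varepsilon$-accurate everywhere and satisfies $\log k=O(\varepsilon^{-2}\log^4(T/\varepsilon))$.*

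The modeled variables will be values of the goal under complex discount factors. We select the factors by sampling Fourier coefficients, as in [Bruck and Smolensky, 1992]. For related low-rank approximations of threshold matrices, see [Alon et al., 2013].

**Proof:** Put $\eta=\varepsilon/32$ and $N=\lceil T(1+\ln(1/\eta))\rceil$. Let $s$ be the $N$-periodic function on the integers with $s(n)=e^{-n/T}$ for $0\le n\le T$ and $s(n)=0$ for $T<n<N$. Its variation over a period is 2. By summation by parts, its Fourier coefficient at $0<|l|\le N/2$ has modulus at most $1/(2|l|)$. The moduli of all its coefficients therefore sum to $O(\log N)$.

Sample $m=O(\eta^{-2}\log^3N)$ frequencies with probabilities proportional to these moduli, and average the resulting unbiased estimates of $s$. By Hoeffding's inequality and a union bound over one period, some sample gives a function $\tilde s(n)=\operatorname{Re}\sum_{l=1}^ma_l\omega_l^n$ with $|\omega_l|=1$ and $|\tilde s-s|\le\eta$ everywhere.

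The function $e^{n/T}s(n)$ equals $\mathbf 1[n\ge0]$ for $T-N<n\le T$, and lies in $[0,\eta]$ for smaller $n$. Hence $\theta(n)=4\eta+e^{n/T}\tilde s(n)$ satisfies

$$\mathbf 1[n\ge0]\le\theta(n)\le\mathbf 1[n\ge0]+\varepsilon/4\qquad\text{for all }n\le T.\tag{12}$$

Set $\theta(-\infty)=4\eta$. Let $\zeta$ be the time at which $G$ is first reached, and put $h_t(x)=\mathbb E_x\theta(t-\zeta)$. Outside $G$ we have $h_{t+1}=Ph_t$. By (12) and persistence, $P^tf\le h_t\le P^tf+\varepsilon/4$ everywhere.

Define $w_t=h_t$ outside $G$ and $w_t=1$ on $G$. Define $w'_t=1+\varepsilon/4-h_t$ outside $G$ and $w'_t=0$ on $G$. Since $1\le h_t\le1+\varepsilon/4$ on $G$, these are certificates for $G$ and for its complement. Each exceeds the corresponding true probability by at most $\varepsilon/4$.

Both certificates have dimension at most $2m+2$. Indeed, each $h_t$ is a linear combination of a constant and the real and imaginary parts of the functions $x\mapsto\mathbb E_x(e^{1/T}\omega_l)^{-\zeta}$. Apply Lemma 1 to both with tolerance $\varepsilon/4$, and take the common refinement. □

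Now suppose that the agent chooses from a finite set $\mathcal A$ of actions with matrices $P_a$, none of which leaves $G$. Let $V_t(x)$ be the best probability of reaching $G$ within $t$ steps when the state is fully observed. An agent that sees only the cell and the time remaining can guarantee

$$L_0(x)=\min_{x'\in[x]}f(x'),\qquad L_{t+1}(x)=\max_a\min_{x'\in[x]}P_aL_t(x').$$

One small abstraction serves all deadlines if a little extra time is allowed. The proof replaces each deadline by a sum of memoryless waiting times, a device used in [Carr, 1998].

**Theorem 4** *Every such world has an abstraction with $\log k=O(\varepsilon^{-4}\log T\cdot\log(|\mathcal A|T/\varepsilon))$ such that $L_{\lceil(1+\varepsilon)t\rceil}\ge V_t-\varepsilon$ everywhere, for all $t\le T$.*

**Proof:** Put $m=\lceil128\varepsilon^{-3}\rceil$ and $\delta=\varepsilon/(4T)$. Let $q$ range over the powers of $(1+\varepsilon/4)^{-1}$ in $[1/(2T),1]$. For each $q$, define

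$$Y_0=f,\qquad Y_i=\max_aP_a\big(qY_{i-1}+(1-q)Y_i\big)\quad(1\le i\le m).$$

Each equation has a unique solution by contraction. If a coin of bias $q$ is tossed at every step, $Y_i$ is the best probability of being in $G$ at the time $N_i$ of the $i$th head. Let the cell of $x$ record $f(x)$ and, for every $q$ and $i\ge1$, the integer $\lfloor Y_i(x)/\delta\rfloor$ and a maximizing action. This gives the stated size.

We claim that

$$L_s\ge Y_i-s\delta-\Pr(N_i>s).$$

For $i=0$ this follows from persistence. For $s=0$ and $i\ge1$ the right side is nonpositive. For the inductive step, average the claims for $i-1$ and $i$ with weights $q$ and $1-q$, and apply the recorded action. At every $x'\in[x]$ this gives

$$P_aL_s(x')\ge Y_i(x')-s\delta-\Pr(N_i>s+1).$$

Since $Y_i(x')\ge Y_i(x)-\delta$, the claim follows.

An agent may ignore the coin and follow an optimal $t$-step plan, so $Y_i\ge V_t-\Pr(N_i<t)$. With $s=\lceil(1+\varepsilon)t\rceil\le2T$, we get

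$$L_s\ge V_t-\varepsilon/2-\Pr(N_i\notin[t,s]).$$

If $t\le m$, take $q=1$ and $i=t$, so that the last term vanishes. Otherwise take $i=m$ and choose $q$ with $(1+\varepsilon/4)t\le m/q\le(1+\varepsilon/4)^2t$. Then $N_m$ has mean $m/q$ and variance at most $4t^2/m$. Chebyshev's inequality bounds the last term by $64/(m\varepsilon^2)\le\varepsilon/2$. □

## 7 Conclusion

In an unrestricted world, a model with $k$ states may be accurate for only $O(\log k)$ steps. In reversible worlds, Theorems 1 and 2 show that the horizon which can always be reached, at a small fixed average width, is

$$\exp\Theta\!\left(\sqrt{\log k/\log\log k}\right).$$

A constant number of bits already determines the predictions in these worlds. The growth with the horizon is entirely the cost of guaranteeing them through a one-step model.

Several questions remain. The constructions use full knowledge of the world, and we have not shown how to learn them from experience. The upper bounds use general convex sets and are not claimed for belief function models. The exponents in Theorems 3 and 4 have not been shown to be optimal. Finally, we do not know whether a quasi-polynomial abstraction suffices for planning when deadlines must be met exactly.

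## References

[Abel et al., 2016] David Abel, D. Ellis Hershkowitz, and Michael L. Littman. Near optimal behavior via approximate state abstraction. In *International Conference on Machine Learning*, 2016.

[Alon et al., 2013] Noga Alon, Troy Lee, Adi Shraibman, and Santosh Vempala. The approximate rank of a matrix and its algorithmic applications. In *ACM Symposium on Theory of Computing*, 2013.

[Beckermann and Townsend, 2017] Bernhard Beckermann and Alex Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38, 2017.

[Bruck and Smolensky, 1992] Jehoshua Bruck and Roman Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM Journal on Computing*, 21, 1992.

[Carr, 1998] Peter Carr. Randomization and the American put. *Review of Financial Studies*, 11, 1998.

[Chrisman, 1992] Lonnie Chrisman. Abstract probabilistic modeling of action. In *First International Conference on Artificial Intelligence Planning Systems*, 1992.

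[Delimpaltadakis and Gleizer, 2025] Giannis Delimpaltadakis and Gabriel Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

[Givan et al., 2000] Robert Givan, Sonia Leach, and Thomas Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122, 2000.

[Gracia and Lahijanian, 2025] Ibon Gracia and Morteza Lahijanian. Beyond interval MDPs: Tight and efficient abstractions of stochastic systems. arXiv:2507.02213, 2025.

[Gracia and Lahijanian, 2026] Ibon Gracia and Morteza Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

[Hutter, 2016] Marcus Hutter. Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 650, 2016.

[Kattenbelt et al., 2010] Mark Kattenbelt, Marta Kwiatkowska, Gethin Norman, and David Parker. A game-based abstraction-refinement framework for Markov decision processes. *Formal Methods in System Design*, 36, 2010.

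[Sarich et al., 2010] Marco Sarich, Frank Noé, and Christof Schütte. On the approximation quality of Markov state models. *Multiscale Modeling and Simulation*, 8, 2010.

## Appendix: Proof of Lemma 2

**Proof:** We first approximate $Q^sg$ in few dimensions. For each $j\ge0$ with $2^j\le\min(M^3,\tau)$, put $\lambda_j=1-2^j/\tau$. Define windows $W_0=[\lambda_0,1]$ and $W_j=[\lambda_j,\lambda_{j-1})$ for $j\ge1$. Their lengths are $r_0=1/\tau$ and $r_j=(1-\lambda_j)/2$. There are at most $3\log M+1\le M$ windows. An eigenvalue $\lambda$ of $Q$ lies in a window exactly when $\tau(1-\lambda)\le M^3$.

Put $d=9\log M$. For $0\le s\le\tau$, define

$$\phi_s(\lambda)=\sum_{i=0}^{\min(d,s)}\binom si\lambda_j^{s-i}(\lambda-\lambda_j)^i\qquad(\lambda\in W_j),$$

and let $\phi_s$ vanish outside the windows. Then $0\le\phi_s(\lambda)\le\lambda^s$. The functions $y_s=\phi_s(Q)g$ span at most $(d+1)(3\log M+1)$ dimensions.

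By Pascal's identity, $\lambda\phi_s-\phi_{s+1}=\sum_jc_j(s)\psi_j$, where

$$c_j(s)=2^d\binom sd\lambda_j^{s-d}r_j^d,\qquad\psi_j(\lambda)=(2r_j)^{-d}(\lambda-\lambda_j)^{d+1}\mathbf 1_{W_j}(\lambda),$$

and $c_j(s)=0$ for $s<d$. For $j\ge1$, the number $c_j(s)$ is a binomial probability. For $j=0$, it is at most $2^d/d!$. Thus

$$0\le c_j(s)\le1,\qquad0\le\psi_j\le2^{-d}r_j\le M^{-6}/\tau .$$

Next we bound the errors at every state. The matrix

$$R=(I+\tau A)^{-1}=\frac1{1+\tau}\sum_{i\ge0}\Big(\frac{\tau Q}{1+\tau}\Big)^i$$

is stochastic and preserves $\pi$. Taking absolute values pointwise, put

$$h=\big|R^{-1}(g-y_0)\big|+\tau\sum_j\big|R^{-1}\psi_j(Q)g\big|.$$

Since $R$ has nonnegative entries,

$$g\le y_0+Rh,\qquad Qy_s\le y_{s+1}+Rh/\tau.\tag{13}$$

The function $g-y_0$ is the part of $g$ with eigenvalues outside the windows. So the first term of $h$ has norm at most $M^{-3}\|R^{-2}g\|\le4/M$. Each other term has norm at most $2M^3\cdot M^{-6}\|g\|\le4M^{-3}$. Hence $\|h\|\le5/M$.

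Now put $b_s=3(1+1/\tau)^s$, which lies in $[3,9]$, and define

$$w_s=y_s+(1-s/\tau)Rh+b_sR^2h .$$

This adds at most two dimensions, and $w_0\ge g$ by (13). Using (13), $h\ge0$ and the identity $QR=(1+1/\tau)R-I/\tau$, we get

$$Qw_s\le y_{s+1}+\left[\frac1\tau+\Big(1-\frac s\tau\Big)\Big(1+\frac1\tau\Big)-\frac{b_s}\tau\right]Rh+b_{s+1}R^2h.$$

The bracket is at most $1-(s+1)/\tau$, so $Qw_s\le w_{s+1}$. This proves property 1.

At the end of the period, $w_\tau=y_\tau+b_\tau R^2h$. We have $\mathbb Ey_\tau=\phi_\tau(1)\mathbb Eg\le\mathbb Eg$, $\|y_\tau\|\le\|g\|$ and $b_\tau\|h\|\le45/M$. This proves property 2.

Finally, $\phi_\tau(\lambda)\le e^{-\tau(1-\lambda)}$, and $(1+u)^2e^{-u}\le4/e$ for $u\ge0$. Therefore

$$\|(I+\tau A)^2w_\tau\|\le\frac4e\|g\|+b_\tau\|h\|\le\frac8e+\frac{45}{64}<4,$$

which proves property 3. □
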